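# Generalized Proximal Point Algorithms: Convergence of the Iterates Outside a Sharp Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursion $x^{k+1}\in\operatorname{argmin}_y f(y)+\lambda_k\Psi(x^k,y)$ in $\mathbb R^n$, whose accumulation points were shown to be stationary by Chrétien and Hero. Let $f$ be any proper lower semicontinuous function, let $(\lambda_k)$ be bounded, and let the distance-like function satisfy $\Psi(x,y)=O(\|y-x\|^p)$ as $y\to x$, with $1<p<2$. We prove that every bounded sequence generated for $f-\langle v,\cdot\rangle$ converges, unless $v$ lies in a set of Hausdorff dimension at most $2(n-1)/p$. The value $\min\{n,2(n-1)/p\}$ is attained for every $n\ge2$ and every such $p$. In particular, the iterates converge for almost every $v$ when $p>2-2/n$, and can fail to converge for almost every $v$ in a cube when $p<2-2/n$. No Kurdyka–Łojasiewicz inequality is assumed.

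**Keywords:** proximal point algorithm, non-quadratic regularization, generic convergence, Hausdorff dimension, EM algorithm

**AMS:** 90C26, 90C31, 49J52, 28A78

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

and the generalized proximal point recursion

$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\ f(y)+\lambda_k\Psi(x^k,y),\tag{1.2}$$

where $\Psi$ is continuous, nonnegative, and zero exactly on the diagonal. The main theorem of Chrétien and Hero [7, Theorem 3.5] concerns a continuous inf-compact $f$ and parameters $\lambda_k\to\lambda^*$. If $\lambda^*=0$, all accumulation points are global minimizers. If $\lambda^*>0$, $f$ is locally Lipschitz and $\Psi(x,\cdot)$ is differentiable at $x$, they are stationary. Our aim is to obtain convergence of the whole sequence without imposing any structure on $f$.

For convex $f$ and quadratic $\Psi$, convergence goes back to Martinet [15] and Rockafellar [20]. Without convexity, descent methods can accumulate on a continuum [1]. This is excluded in [7, Corollary 3.7] by local strict convexity, and in most later work by the Kurdyka–Łojasiewicz (KL) inequality. See Attouch and Bolte [3], Attouch, Bolte and Svaiter [4], and, for Bregman distances, Chen, Fan and So [6]. For $\Psi=\|y-x\|^p$ and general nonconvex $f$, Kabgani and Ahookhosh [13] prove subsequential convergence.

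A second approach considers the *tilted* objectives

$$f_v(x)=f(x)-\langle v,x\rangle,\qquad v\in\mathbb R^n.$$

Drusvyatskiy, Ioffe and Lewis [11] showed that almost every tilt of a semialgebraic function has finitely many critical points. Davis and Drusvyatskiy [9] and Davis, Drusvyatskiy and Jiang [10] obtained generic convergence results for proximal methods in that class. These are the closest precedents of our theorem. Without semialgebraicity, Drusvyatskiy and Lewis [12] proved generic nondegeneracy for lower-$C^2$ functions, and Rockafellar [21] proved generic linear convergence for maximal monotone mappings. In those two settings the relevant graph has a Lipschitz parametrization, due to Minty [17].

The hypotheses of [7] allow regularizations of order $p<2$, for which such a parametrization is no longer available. They occur in statistical models with infinite Fisher information and in gradient methods for Hölder smooth losses. We determine how large the set of tilts with a nonconvergent bounded sequence can be.

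- For every lower semicontinuous $f$, it has Hausdorff dimension at most $2(n-1)/p$. One exceptional set serves for all starting points, all bounded relaxation sequences and all $\Psi$ of order $p$ (Theorem 3.5).
- The bound is attained with $\Psi=\|y-x\|^p$ and $\lambda_k=1$ whenever it is at most $n$. For $p<2-2/n$ the set can have positive measure (Theorem 4.4).

To our knowledge, neither the bound nor the threshold $2-2/n$ was known. The convergence theorem applies to objectives that violate the KL inequality (Remark 4).

Section 2 fixes the assumptions. Section 3 proves convergence, and Section 4 proves sharpness. Section 5 gives two applications. An elementary geometric lemma is proved in the appendix.

We write $\dim$ for Hausdorff dimension. A *continuum* is a compact connected set with more than one point. A point $x\in\operatorname{dom}f$ is *stationary* if $f(y)\ge f(x)-o(\|y-x\|)$ as $y\to x$. For locally Lipschitz $f$ this implies Clarke stationarity, the notion used in [7]. We use the following classical facts.

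**(F1)** (Projections; [14], [16, Chapter 9].) If $A\subset\mathbb R^2$ is compact, then $\dim\{m+tb:(b,m)\in A\}=\min\{1,\dim A\}$ for almost every $t\in\mathbb R$.

**(F2)** (Slices; [14], [16, Theorems 8.13 and 10.10].) Let $n\ge2$ and $\sigma>0$, and let $E\subset\mathbb R^n$ be compact with $\dim E>n-1+\sigma$. For almost every unit vector $e$, the set of $u\in e^\perp$ with $\dim(E\cap(u+\mathbb Re))\ge\sigma$ has positive $(n-1)$-dimensional measure.

**(F3)** [2] The points where a finite convex function on $\mathbb R^n$ has more than one subgradient form a set of dimension at most $n-1$.

**(F4)** [18, Chapter V] Every nonempty relatively open subset of a continuum contains a continuum.

**(F5)** [19, Theorem 28.1] A bounded sequence with $x^{k+1}-x^k\to0$ has a compact connected set of accumulation points.

## 2. Generalized proximal point algorithms

**Assumptions 1.**

(i) $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$.

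(ii) $\Psi$ is continuous and nonnegative on $\mathbb R^{2n}$, and $\Psi(x,y)=0$ if and only if $x=y$.

(iii) $\lambda_k\ge0$, $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.

**Definition 2.1.** *A proximal sequence for $f_v$ is a sequence $(x^k)_{k\ge1}$ in $\operatorname{dom}f$ such that*

$$f_v(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})\le f_v(y)+\lambda_k\Psi(x^k,y)+\epsilon_k\qquad\forall y\in\mathbb R^n.\tag{2.1}$$

*It is exact if all $\epsilon_k$ vanish.*

**Definition 2.2.** *The function $\Psi$ has order $p$ if, for every $x$,*

$$\limsup_{y\to x}\ \Psi(x,y)/\|y-x\|^p<\infty.$$

**Remark 1.** If $f_v$ is inf-compact, proximal sequences exist and are bounded. This holds for every $v$ when $f$ is *superlinear*, that is, when $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Remark 2.** Differentiability of $\Psi(x,\cdot)$ at its minimizer $x$ means that $\Psi(x,y)=o(\|y-x\|)$. Having order $p>1$ is a quantitative form of this hypothesis of [7]. It requires neither a lower bound on $\Psi$ nor uniformity in $x$. A function of order $p$ also has every smaller order.

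## 3. Convergence analysis

We first show that a nonconvergent sequence essentially forces $f_v$ to be constant on a continuum of stationary points. We then bound the set of tilts for which such a continuum exists. Throughout, $1<p<2$ and

$$s=\frac{(n-1)(2-p)}p,\qquad\text{so that}\qquad n-1+s=\frac{2(n-1)}p.$$

Note that $s<1$ if and only if $p>2-2/n$.

### 3.1. Accumulation points

The first lemma adapts the arguments of [7, Section 3].

**Lemma 3.1.** *Let $(x^k)$ be a bounded proximal sequence for $f_v$, and let $S^*$ be its set of accumulation points. Then $f_v(x^k)$ has a finite limit $m$, and the following hold.*

*(i) If $\liminf\lambda_k=0$, every point of $S^*$ is a global minimizer of $f_v$.*

*(ii) If $\lambda_k\le\Lambda$ for all $k$, every $x^*\in S^*$ satisfies*

$$f_v(x^*)=m,\qquad f_v(y)\ge f_v(x^*)-\Lambda\Psi(x^*,y)\quad\forall y.\tag{3.1}$$

*(iii) If $\liminf\lambda_k>0$, then $S^*$ is a point or a continuum.*

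*Proof.* Take $y=x^k$ in (2.1). The quantity $f_v(x^k)+\sum_{i\ge k}\epsilon_i$ decreases by at least $\lambda_k\Psi(x^k,x^{k+1})$ at step $k$. It is bounded below, since $f$ is bounded below on compact sets. Hence $m$ exists and $\lambda_k\Psi(x^k,x^{k+1})\to0$. By lower semicontinuity, $f_v\le m$ on $S^*$. Moreover,

$$f_v(x^{k+1})\le f_v(y)+\lambda_k\Psi(x^k,y)+\epsilon_k\qquad\forall y.$$

Along a subsequence with $\lambda_k\to0$, this gives $m\le f_v(y)$, which proves (i). If $\lambda_k\le\Lambda$, then along a subsequence with $x^k\to x^*$ it gives $m\le f_v(y)+\Lambda\Psi(x^*,y)$. The choice $y=x^*$ completes the proof of (ii).

In case (iii), $\Psi(x^k,x^{k+1})\to0$. Since $\Psi$ has a positive minimum on every compact set that misses the diagonal, $x^{k+1}-x^k\to0$. Now apply (F5). □

### 3.2. The exceptional tilts

For positive integers $R$ and $L$, let $G_{R,L}$ be the set of pairs $(x,v)$ such that $\max\{\|x\|,\|v\|,f(x)\}\le R$ and

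$$f_v(y)\ge f_v(x)-L\|y-x\|^p\qquad\text{whenever }\|y\|\le R.\tag{3.2}$$

Let $E_p$ be the set of $v$ for which there are $R$, $L$ and a continuum $K$ such that $K\times\{v\}\subset G_{R,L}$ and $f_v$ is constant on $K$.

The next lemma uses Minty's change of variables [17], with a parameter that depends on the scale.

**Lemma 3.2.** *The set $G=G_{R,L}$ is compact, and $(x,v)\mapsto f_v(x)$ is continuous on it. For $0<\delta\le1$, it is a union of $O(\delta^{-n})$ compact cells, in each of which*

$$\|x-x'\|\le\delta,\qquad\|v-v'\|\le6L\delta^{p-1}.$$

*Proof.* Let $(x_l,v_l)\in G$ converge to $(x,v)$. Then $f(x)\le R$, and

$$f_v(y)\ge\limsup_l f_{v_l}(x_l)-L\|y-x\|^p\qquad\text{for }\|y\|\le R.$$

Taking $y=x$ and using lower semicontinuity, we get $f_{v_l}(x_l)\to f_v(x)$. Thus $(x,v)\in G$, and the first assertion follows.

For two pairs in $G$, adding their inequalities (3.2) gives

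$$\langle v-v',x-x'\rangle\ge-2L\|x-x'\|^p.$$

Put $\kappa=4L\delta^{p-2}\ge1$ and $z=x+v/\kappa$, so that $\|z\|\le2R$. If $\|x-x'\|>\delta$, then

$$\langle z-z',x-x'\rangle\ge\|x-x'\|^2-\frac{2L}\kappa\|x-x'\|^p\ge\frac12\|x-x'\|^2,$$

and so $\|z-z'\|>\delta/2$.

Cover the ball of radius $2R$ by $O(\delta^{-n})$ closed cubes of diameter $\delta/2$. Take as cells their preimages in $G$ under $(x,v)\mapsto z$. In a cell, $\|x-x'\|\le\delta$ and $\|v-v'\|\le\frac32\kappa\delta=6L\delta^{p-1}$. □

This covering yields a Sard-type estimate on hyperplanes.

**Lemma 3.3.** *Let $n\ge2$, let $G=G_{R,L}$, and let $e$ be a unit vector. For $u\in e^\perp$ and $t\in\mathbb R$, define*

$$Z(u,t)=\{f_u(x):\ \langle e,x\rangle=t\text{ and }(x,u+be)\in G\text{ for some }b\in\mathbb R\}.$$

*Then $\dim Z(u,t)\le s$ for almost every $(u,t)\in e^\perp\times\mathbb R$.*

*Proof.* Apply Lemma 3.2 with $\delta=2^{-l}$. The image of a cell under

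$$(x,v)\mapsto(v-\langle v,e\rangle e,\ \langle e,x\rangle)$$

is a compact set of measure $O(\delta^{(p-1)(n-1)+1})$. Let $Q_l(u,t)$ count the cells whose image contains $(u,t)$. Then

$$\int Q_l\,du\,dt=O\big(\delta^{-n+(p-1)(n-1)+1}\big)=O(\delta^{-ps}).\tag{3.3}$$

Suppose that $(x,u+be)$ and $(x',u+b'e)$ lie in one cell and that $\langle e,x\rangle=\langle e,x'\rangle$. By (3.2),

$$f_u(x')-f_u(x)=f_{u+be}(x')-f_{u+be}(x)\ge-L\delta^p.$$

The same holds with the two pairs exchanged. Therefore $Z(u,t)$ is covered by $Q_l(u,t)$ sets of diameter at most $L2^{-lp}$.

For $\sigma>s$, (3.3) shows that $\sum_l2^{-lp\sigma}Q_l$ is integrable. Its terms thus tend to zero almost everywhere, and at such points $\dim Z(u,t)\le\sigma$. Let $\sigma$ decrease to $s$ along a sequence. □

The key observation is that a continuum meets a whole interval of parallel hyperplanes. As a result, the sets $Z(u,t)$ contain a one-parameter family of projections of a single planar set. The same duality between lines and points underlies the solution of the planar Kakeya problem [8].

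**Lemma 3.4.** $\dim E_p\le2(n-1)/p$.

*Proof.* If $n=1$ and $v\in E_p$, then $f$ is affine with slope $v$ on an interval with rational endpoints, so $E_p$ is countable. If $s\ge1$, the bound is trivial. Assume therefore that $n\ge2$ and $s<1$.

Fix $G=G_{R,L}$ and two disjoint closed balls $B,B'$ with rational centers and radii. Let $A$ be the set of $(v,m)\in\mathbb R^n\times\mathbb R$ for which some continuum $K$ meets both balls and satisfies

$$K\times\{v\}\subset G,\qquad f_v=m\ \text{ on }K.$$

Any sequence of such continua has a subsequence converging in the Hausdorff metric. The limit is connected and meets both balls. By Lemma 3.2, $A$ is therefore compact. Let $E$ be its projection on $\mathbb R^n$. Since $E_p$ is a countable union of such sets $E$, it suffices to prove $\dim E\le n-1+s$.

The unit vectors $e$ with $\max_B\langle e,\cdot\rangle<\min_{B'}\langle e,\cdot\rangle$ form a nonempty open subset $\Omega$ of the sphere. Fix $e\in\Omega$, and let $I$ be the open interval between these two numbers. For $u\in e^\perp$, consider the compact planar set

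$$A_u=\{(b,m):(u+be,m)\in A\}.$$

Let $(b,m)\in A_u$ and $t\in I$. The corresponding continuum contains a point $x$ with $\langle e,x\rangle=t$. At this point, $f_u(x)=f_{u+be}(x)+tb=m+tb$. Hence

$$\{m+tb:(b,m)\in A_u\}\subset Z(u,t)\qquad\forall t\in I.\tag{3.4}$$

By Lemma 3.3 and Fubini's theorem, almost every $u$ satisfies $\dim Z(u,t)\le s$ for almost every $t$. For such $u$, (3.4) and (F1) give $\min\{1,\dim A_u\}\le s$. As $s<1$, we get $\dim A_u\le s$. The slice $E\cap(u+\mathbb Re)$ is a Lipschitz image of $A_u$, so

$$\dim\big(E\cap(u+\mathbb Re)\big)\le s\qquad\text{for almost every }u\in e^\perp.$$

This holds for every $e\in\Omega$. If $\dim E>n-1+s$, it contradicts (F2) for any $\sigma$ with $s<\sigma<\dim E-(n-1)$. □

### 3.3. Main result

**Theorem 3.5.** *Let $f$ satisfy Assumption 1(i), and let $1<p<2$. There is a set $X_p\subset\mathbb R^n$, depending only on $f$ and $p$, with*

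$$\dim X_p\le\frac{2(n-1)}p,$$

*such that the following holds for all $\Psi$, $(\lambda_k)$ and $(\epsilon_k)$ satisfying Assumptions 1, all $v\in\mathbb R^n$, and every bounded proximal sequence $(x^k)$ for $f_v$.*

*(i) If $(\lambda_k)$ is bounded and $\Psi(x,\cdot)$ is differentiable at $x$ for all $x$, every accumulation point is stationary for $f_v$. If $\liminf\lambda_k=0$, every accumulation point is a global minimizer of $f_v$, without either of these two hypotheses.*

*(ii) If $(\lambda_k)$ is bounded, $\Psi$ has order $p$ and $v\notin X_p$, the whole sequence converges to a stationary point of $f_v$.*

*In particular, $X_p$ has Lebesgue measure zero when $p>2-2/n$.*

*Proof.* Part (i) follows from Lemma 3.1(i), (3.1) and Remark 2.

Let $D$ be the set of $v$ for which $f_v$ has more than one global minimizer. For large integers $R$, the function

$$v\mapsto\max_{\|x\|\le R}\{\langle v,x\rangle-f(x)\}$$

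is finite and convex. Every global minimizer of $f_v$ of norm at most $R$ is one of its subgradients at $v$. By (F3), $\dim D\le n-1$. Set $X_p=D\cup E_p$. Lemma 3.4 gives the dimension bound.

Now assume the hypotheses of (ii). If $\liminf\lambda_k=0$, then $S^*$ is a single point, by Lemma 3.1(i) and because $v\notin D$.

Suppose that $\liminf\lambda_k>0$ and that the sequence does not converge. By Lemma 3.1, $S^*$ is a continuum on which $f_v$ is constant. Choose an integer $R\ge\|v\|$ that bounds $\|x\|$ and $f(x)$ on $S^*$. For each $x\in S^*$, the ratio $\Psi(x,y)/\|y-x\|^p$ is bounded over $\|y\|\le R$, $y\ne x$. By (3.1), $S^*$ is therefore the union of the closed sets

$$S_L=\{x\in S^*:(x,v)\in G_{R,L}\},\qquad L=1,2,\dots$$

By Baire's theorem, some $S_L$ has nonempty interior relative to $S^*$. By (F4), it contains a continuum. Thus $v\in E_p$, a contradiction.

Hence the sequence converges, and its limit is stationary by (i). □

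**Remark 3.** Part (i) with $v=0$ contains [7, Theorem 3.5] and is a routine extension of it. The new assertion is (ii).

## 4. Optimality of the convergence theorem

Let $n\ge2$. We construct a function whose proximal sequences travel along an infinite binary tree. At each branching the algorithm reads one binary digit of $v$. The chosen branch is adapted to the digits already read, and it sends the iterates across a slab of fixed width. The use of nested scales follows Whitney's counterexample to Sard's theorem in low regularity [22].

Let $e_1,\dots,e_n$ be the standard basis. We call the last coordinate the *height* and the others *horizontal*. For $j\ge0$, put

$$\rho=2^{-1/(n-1)},\qquad\delta_j=\frac{\rho^j}{j+1},\qquad\eta_j=\frac{(1-\rho)\rho^j}{4(j+1)^2},\qquad t_j=(-1)^j(1+\rho^j).$$

### 4.1. The tilts

Choose positive frequencies $\theta_1,\dots,\theta_n$ with sum $1$, and weights $\alpha_{i,l}$ for $l\ge0$, as follows.

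- *Case A: $p\ge2-2/n$, so that $0<s\le1$.* For $i<n$, take $\theta_i=(p-1)/(n-1)$ and $r_i=1/2$. Take $\theta_n=2-p$ and $r_n=2^{-1/s}$. Put $\alpha_{i,l}=r_i^l/(l+1)^4$.
- *Case B: $p<2-2/n$.* Here $p-1+p/(n-1)<1$. We can therefore take $\theta_i>(p-1)/(n-1)$ for $i<n$, and $\theta_n>p/(n-1)$. Put $\alpha_{i,l}=2^{-l}$.

In both cases $\alpha_{i,l+1}\le\alpha_{i,l}/2$.

Define indices $i(0),i(1),\dots$ inductively. With $N_i(j)=\#\{l<j:i(l)=i\}$, let $i(j)$ be any index $i$ such that $N_i(j)\le\theta_ij$. One exists because both sides sum to $j$ over $i$. By induction, $N_i(j)\le\theta_ij+1$ for all $i$. Hence also $N_i(j)\ge\theta_ij-n$.

For a finite or infinite word $w=(w_0,w_1,\dots)$ with letters $\pm1$ and length $|w|$, let

$$v_w=\sum_{j<|w|}w_j\,\alpha_{i(j),N_{i(j)}(j)}\,e_{i(j)}.$$

If $w'$ extends $w$ and $|w|=j$, then $|\langle v_{w'}-v_w,e_i\rangle|\le2\alpha_{i,N_i(j)}$. In both cases, the choice of the frequencies gives a constant $C$ such that

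$$|\langle v_{w'}-v_w,e_i\rangle|\le\frac{C\rho^{(p-1)j}}{(j+1)^4}\quad(i<n),\qquad|\langle v_{w'}-v_w,e_n\rangle|\le\frac{C\rho^{pj}}{(j+1)^4}.\tag{4.1}$$

Call an infinite word $\omega$ *regular* if none of the $n$ subsequences $(\omega_j)_{i(j)=i}$ is eventually constant. Each weight $\alpha_{i,l}$ is at least the sum of the later ones. Thus, if $w$ is the prefix of length $j$ of a regular word $\omega$,

$$\omega_j\langle v_\omega-v_w,e_{i(j)}\rangle>0.\tag{4.2}$$

Let $V=\{v_\omega:\omega\text{ regular}\}$.

**Lemma 4.1.** *In Case A, $\dim V\ge n-1+s$. In Case B, $V$ contains almost every point of $[-2,2]^n$.*

*Proof.* In Case B, the sums $\sum_l\pm2^{-l}$ fill $[-2,2]$, and only countably many come from eventually constant signs.

In Case A, choose the letters independently and uniformly. The word is almost surely regular, and the coordinates of $v_\omega$ are independent. Two sums $\sum_l\pm\alpha_{i,l}$ whose signs first differ at index $l$ are at distance at least

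$$2(\alpha_{i,l}-2\alpha_{i,l+1})\ge r_i^l(l+2)^{-5}.$$

So the $i$th coordinate falls in any given interval shorter than $r_i^l(l+2)^{-5}$ with probability at most $2^{-l}$. Consequently, for each $d<\log2/\log(1/r_i)$, intervals of length $r$ have probability $O(r^d)$. The mass distribution principle, applied to the law of $v_\omega$, gives

$$\dim V\ge\sum_{i=1}^n\frac{\log2}{\log(1/r_i)}=n-1+s.\qquad\square$$

### 4.2. The tree and the objective

Let $\mu(j)\in\{1,\dots,n-1\}$ be congruent to $j$ modulo $n-1$. Starting from $a_\emptyset=0$, attach to each word $w$ of length $j$ a finite tree $T_w$ rooted at $a_w$. Its oriented edges, said to be of *generation* $j$, are the following.

- A *long edge*, parallel to $e_n$, goes from $a_w$ to a point $b_w$ of height $t_j$.
- If $i(j)=n$, a *stem* goes from $b_w$ to $c_w=b_w-(-1)^j\eta_je_{\mu(j)}$. If $i(j)<n$, there is no stem and $c_w=b_w$.
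- For each $\sigma=\pm1$, an *arm* goes from $c_w$ to $c_w+\sigma\eta_je_{i(j)}$. A *link* continues from there to
$$a_{w\sigma}=c_w+\sigma\eta_je_{i(j)}+\sigma\delta_je_{\mu(j)}.$$

Let $T^w$ be the union of the $T_{w'}$ over all finite words $w'$ extending $w$, including $w$ itself. Let $T=T^\emptyset$. Two edges are *adjacent* if they share a vertex in this construction. Adjacent edges meet at an angle $\pi/2$ or $\pi$, and the edge ending at $c_w$ is orthogonal to the two arms there. Long edges have length at least $2$.

The following lemma is proved in the appendix. It shows in particular that $T$ has no self-intersections.

**Lemma 4.2.** *Consider distinct nonadjacent edges, one in $T_w$ and one in $T_{w'}$. Their distance is at least $\eta_j$, where $j$ is the length of the longest common prefix of $w$ and $w'$.*

If $|w|=j$, the horizontal coordinates vary by $O(\rho^j)$ on $T^w$, and the height varies by at most $6$. Since $2p<4$, (4.1) gives a constant $M>0$ such that

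$$|\langle v_{w'}-v_w,y-x\rangle|\le M\eta_j^p\qquad(x,y\in T^w,\ w'\text{ extending }w).\tag{4.3}$$

Define $h$ on $T$ to be affine on each edge, with $h(0)=0$ and

$$h(b)-h(a)=\langle v_w,b-a\rangle-2M\eta_{|w|}^p\tag{4.4}$$

for every edge of $T_w$ going from $a$ to $b$. Write $h_v=h-\langle v,\cdot\rangle$. If $v=v_\omega$ and $w$ is a prefix of $\omega$, then (4.3) gives, on each such edge,

$$M\eta_{|w|}^p\le h_v(a)-h_v(b)\le3M\eta_{|w|}^p.\tag{4.5}$$

We next bound the oscillation of $h_v$ on a subtree. Let $|u|=j$, and let $y\in T_w$, where $w$ extends $u$. Denote by $w^l$ the prefix of $w$ of length $l$. Sum (4.4) along the path from $a_u$ to $y$, which has at most four edges in each generation. Summation by parts gives

$$h(y)-h(a_u)=\langle v_u,y-a_u\rangle+\sum_{l=j}^{|w|-1}\langle v_{w^{l+1}}-v_{w^l},\,y-a_{w^{l+1}}\rangle-r,$$

where $0\le r\le8M\sum_{l\ge j}\eta_l^p$. By (4.3), the term of index $l$ is at most $M\eta_l^p$ in absolute value. Subtract the identities for two points and apply (4.3) once more. With $C_1=19M/(1-\rho^p)$, we obtain

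$$|h_v(y)-h_v(x)|\le C_1\eta_j^p\qquad(x,y\in T^u,\ v=v_\omega,\ \omega\text{ extending }u).\tag{4.6}$$

The function $h$ is Lipschitz on $T$. Indeed, its slopes are uniformly bounded, because edges of generation $j$ have length at least $\eta_j$. The angle condition handles points on adjacent edges. For nonadjacent edges, Lemma 4.2 and (4.6) give $|h(y)-h(x)|\le(\sup_\omega\|v_\omega\|+C_1)\|y-x\|$.

Extend $h$ to a Lipschitz function on $\mathbb R^n$. Let $\ell$ be a common Lipschitz constant of the functions $h_v$, $v\in V$, and define

$$f(x)=h(x)+6\ell\operatorname{dist}(x,T)+\operatorname{dist}(x,T)^2.\tag{4.7}$$

This function is locally Lipschitz and superlinear.

### 4.3. Nonconvergent proximal sequences

Fix a regular word $\omega$, and let $v=v_\omega$. Let $\Pi$ be the infinite path in $T$ through the points $a_w$, where $w$ runs over the prefixes of $\omega$. The *current edge* of $x\in\Pi$ is the edge of $\Pi$ that contains $x$ and does not end at $x$.

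**Lemma 4.3.** *Let $p\le q\le2$. Let $x\in\Pi$ have current edge $J$, of generation $j$, and suppose that*

$$\lambda\eta_j^{q-p}>C_1.\tag{4.8}$$

*Then every minimizer of $F(y)=f_v(y)+\lambda\|y-x\|^q$ lies on $\Pi$, strictly after $x$, on $J$ or on the next edge.*

*Proof.* Let $y$ be a minimizer.

*Step 1: $y\in\overline T$.* From $F(y)\le F(x)$ we get $\lambda\|y-x\|^{q-1}\le\ell$. Let $y'$ be a point of $\overline T$ nearest to $y$, and put $d=\|y-y'\|\le\|y-x\|$. Then

$$\lambda\|y'-x\|^q-\lambda\|y-x\|^q\le\lambda q(2\|y-x\|)^{q-1}d\le4\ell d.$$

Thus $F(y')\le F(y)+5\ell d-6\ell d-d^2$, which forces $d=0$.

*Step 2: $y$ lies on $J$ or on an adjacent edge.* If $z$ lies on any other edge, Lemma 4.2 and (4.6) give

$$\|z-x\|\ge\eta_j,\qquad|h_v(z)-h_v(x)|\le C_1\|z-x\|^p.$$

Both inequalities persist for limits of such points. For all these $z$,

$$F(z)-F(x)\ge(\lambda\eta_j^{q-p}-C_1)\|z-x\|^p>0.$$

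*Step 3: $y\in\Pi$.* Otherwise $y$ lies on the unused arm at an endpoint $c_w$ of $J$, where $w$ is the prefix of $\omega$ of length $j$. Thus $y=c_w-\tau\omega_je_{i(j)}$ with $\tau>0$. Let $\tilde y=c_w+\tau\omega_je_{i(j)}$ be its mirror image.

The edge $J$ is either the other arm or orthogonal to both arms, so $\|\tilde y-x\|\le\|y-x\|$. By (4.4) and (4.2),

$$h_v(y)-h_v(\tilde y)=2\tau\omega_j\langle v-v_w,e_{i(j)}\rangle>0.$$

Hence $F(\tilde y)<F(y)$, a contradiction.

Finally, $h_v$ has negative slope on every edge of $\Pi$, by (4.5). Since $q>1$, a short forward step from $x$ decreases $F$. Thus $h_v(y)<h_v(x)$, and $y$ lies strictly after $x$. □

Part (i) of the next theorem shows that the bound in Theorem 3.5 is exact. Part (ii) shows that boundedness of $(\lambda_k)$ cannot be weakened to $\sum_k1/\lambda_k=\infty$, even for the quadratic algorithm.

**Theorem 4.4.** *In each of the following situations there are a locally Lipschitz superlinear function $f$ and a set $V\subset\mathbb R^n$, of the stated size, such that for every $v\in V$, all exact proximal sequences for $f_v$ starting at $0$ are bounded and fail to converge.*

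*(i) Let $n\ge2$, $1<p<2$, $\Psi(x,y)=\|y-x\|^p$ and $\lambda_k=1$. Then*

$$\dim V=\min\Big\{n,\frac{2(n-1)}p\Big\}.$$

*If $p<2-2/n$, then $V$ contains almost every point of a cube.*

*(ii) Let $n\ge3$, $\Psi(x,y)=\|y-x\|^2$ and $\lambda_k=k^\beta$, where $1/n<\beta<1$. Then $V$ contains almost every point of a cube.*

*Proof.* Dividing $f$, $v$ and $\lambda_k$ by a common positive constant does not change the iterates. We may therefore multiply the prescribed parameters by a large constant $\Lambda$, independent of $v$. We use the function (4.7) and the set $V$ of Section 4.1.

Consider an exact sequence with $\Psi=\|y-x\|^q$ and $x^1=0$. Suppose that (4.8) holds at every step and that $\sum_k\lambda_k^{-1/(q-1)}=\infty$. By Lemma 4.3, the iterates advance along the bounded path $\Pi$ without skipping a closed edge.

If $x^k$ and $x^{k+1}$ have the same current edge, on which $h_v$ has slope $-\gamma<0$, then $x^{k+1}$ is interior to that edge. Optimality gives

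$$q\lambda_k\|x^{k+1}-x^k\|^{q-1}=\gamma.$$

These step lengths are not summable, so the sequence leaves every edge. It therefore visits every link of $\Pi$. The heights of successive links are alternately greater than $1$ and less than $-1$, so the sequence does not converge.

*First part.* Take $q=p$ and $\lambda_k=\Lambda>C_1$. Both conditions above hold. Lemma 4.1 gives the lower bound on the size of $V$. Theorem 3.5 gives $V\subset X_p$, and hence the upper bound.

*Second part.* Take $q=2$ and $\lambda_k=\Lambda k^\beta$, so that $\sum_k1/\lambda_k=\infty$. Carry out the construction with some $p\in(1,2-2/n)$ such that $p\ge2-2\beta$. This is possible because $n\ge3$ and $\beta>1/n$. Let $\Lambda>\max\{1,9C_1,C_1\eta_0^{p-2}\}$. We verify (4.8) by induction on $k$, for $\Lambda$ large enough.

Let $j$ be the generation of the current edge of $x^k$. If $j=0$, then (4.8) holds. If $j\ge1$, the earlier iterates have crossed the long edge of generation $j-1$, whose length is at least $2$.

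By (4.6), each earlier step satisfies $\Lambda\|x^{i+1}-x^i\|^2\le C_1$, so its length is at most $1/3$. The long edge is orthogonal to its neighbors. Hence the first and last iterates on it are within $1/3$ of its two ends, and the steps contained in it have total length at least $1$.

For such a step, $\lambda_i\|x^{i+1}-x^i\|^2\le h_v(x^i)-h_v(x^{i+1})$. By (4.5), its length is at most $3M\eta_{j-1}^p/\lambda_i$. Consequently,

$$1\le3M\eta_{j-1}^p\sum_{i<k}i^{-\beta}\le\frac{3M}{1-\beta}\,\eta_{j-1}^p\,k^{1-\beta}.$$

Since $\eta_j\ge\eta_{j-1}/8$ and $(1-\beta)/p\le1/2$, we get $\eta_j\ge ck^{-1/2}$, where $c>0$ does not depend on $k$, $v$ or $\Lambda$. As $(2-p)/2\le\beta$, it follows that $\lambda_k\eta_j^{2-p}\ge\Lambda c^{2-p}$. This exceeds $C_1$ for large $\Lambda$, which completes the induction. Case B of Lemma 4.1 gives the size of $V$. □

**Remark 4.** Theorem 3.5 cannot be obtained by proving the KL property for almost every tilt. Take $f$ and $v\in V$ as in Theorem 4.4(i), with $p<2-2/n$. Put $d_k=\|x^{k+1}-x^k\|>0$ and $\Delta_k=f_v(x^k)-\lim_if_v(x^i)>0$. With $\partial$ the limiting subdifferential,

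$$d_k^p\le\Delta_k-\Delta_{k+1},\qquad\operatorname{dist}(0,\partial f_v(x^k))\le p\,d_{k-1}^{p-1}.$$

If $f_v$ were a KL function, the uniform KL inequality on $S^*$ [5, Lemma 6] would give a concave increasing $\varphi\ge0$ with $\varphi'(\Delta_k)\operatorname{dist}(0,\partial f_v(x^k))\ge1$ for large $k$. Concavity and Young's inequality would yield

$$\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge\frac{d_k^p}{p\,d_{k-1}^{p-1}}\ge d_k-\Big(1-\frac1p\Big)d_{k-1}.$$

Then $\sum_kd_k<\infty$, contradicting nonconvergence. So $f_v$ violates the KL property for every $v$ in the set $V$, which has positive measure. Nevertheless, for almost all of these tilts, Theorem 3.5 gives convergence with any regularization of order greater than $2-2/n$.

## 5. Applications

### 5.1. EM-type algorithms

As explained in [7, Section 5.1], the EM algorithm is recursion (1.2) with $\lambda_k=1$. Here $f$ is the negative log-likelihood, and $\Psi$ is the Kullback–Leibler divergence between conditional densities of the complete data.

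A Gaussian prior adds $\frac\tau2\|x-a\|^2$ to the objective, so its mean $a$ acts as the tilt $v=\tau a$. Suppose that Assumptions 1 hold and that $\Psi$ has order $p$. By Theorem 3.5, all bounded EM sequences for the posterior mode converge, except for prior means in a set of dimension at most $2(n-1)/p$.

Orders below $2$ arise for densities with cusps. Consider the family proportional to $\exp(-\sum_i|z_i-x_i|^\gamma)$, with $0<\gamma<1/2$. In one coordinate, the log-likelihood ratio $D(z)=|z-y|^\gamma-|z-x|^\gamma$ satisfies $|D|\le|y-x|^\gamma$ and $\mathsf E_xe^{-D}=1$. For $|y-x|\le1$, the divergence is therefore

$$\mathsf E_x[D+e^{-D}-1]\le C\int_{\mathbb R}D(z)^2\,dz=C'|y-x|^{1+2\gamma}.$$

Summing over coordinates shows that it has order $1+2\gamma$. This exceeds the threshold $2-2/n$ when $\gamma>1/2-1/n$.

### 5.2. Gradient methods for Hölder smooth losses

Let $f=g+r$, where $r$ is any proper lower semicontinuous function and $\|\nabla g(x)-\nabla g(y)\|\le H\|x-y\|^{p-1}$ for some $H>0$. The loss $g(x)=\|Ax-b\|_p^p$ is an example. Consider the iteration

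$$x^{k+1}\in\operatorname{argmin}_y\ \langle\nabla g(x^k)-v,y\rangle+r(y)+H\|y-x^k\|^p.$$

It generates an exact proximal sequence for $f_v$, with $\lambda_k=1$ and

$$\Psi(x,y)=H\|y-x\|^p-\big(g(y)-g(x)-\langle\nabla g(x),y-x\rangle\big).$$

This function lies between $H(1-1/p)\|y-x\|^p$ and $H(1+1/p)\|y-x\|^p$. It thus satisfies Assumption 1(ii) and has order $p$. All bounded sequences of the method converge whenever $v\notin X_p$.

## 6. Conclusion

For an arbitrary lower semicontinuous objective, the stationarity theorem of [7] strengthens to convergence of the iterates outside an exceptional set of tilts. For $n\ge2$ and regularizations of order $p\in(1,2)$, the largest possible dimension of that set is exactly $\min\{n,2(n-1)/p\}$. The threshold for convergence at almost every tilt is $p=2-2/n$.

Two borderline questions are not settled here. At $p=2-2/n$ with $n\ge3$, the exceptional set can have dimension $n$, but we do not know whether it can have positive measure. The same question remains open in the plane when $\Psi(x,\cdot)$ is only assumed differentiable at $x$.

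## 7. Appendix

*Proof of Lemma 4.2.* Let $u$ be the longest common prefix. Write $j=|u|$, $i=i(j)$, $\mu=\mu(j)$, $\eta=\eta_j$ and $\delta=\delta_j$. Call stems, arms and links *short* edges.

Let $y\in T^{u\sigma}$, and follow the path from $a_u$ to $y$. The link of generation $j$ changes coordinate $\mu$ by $\sigma\delta$. Later links change it only in generations $j+l(n-1)$, $l\ge1$. In each generation $l\ge j$, the stem and the arm together change it by at most $\eta_l$. Since $\rho^{n-1}=1/2$,

$$\sigma\langle y-a_u,e_\mu\rangle\ge\delta_j-\sum_{l\ge1}\delta_{j+l(n-1)}-\sum_{l\ge j}\eta_l\ge\frac{\rho^j}{j+1}-\frac{\rho^j}{j+2}-\frac{\rho^j}{4(j+1)^2}\ge\eta.$$

Thus $T^{u+}$, $T^{u-}$ and the long edge of $T_u$ are pairwise at distance at least $\eta$.

On the short edges of $T_u$, the absolute value of the height is at least $1+\rho^j-\eta$. On every edge of $T^{u\sigma}$ other than its first long edge, it is at most $1+\rho^{j+1}+\eta$. These bounds differ by $(1-\rho)\rho^j-2\eta\ge2\eta$.

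It remains to compare the edges of $T_u$ and the long edges of $T_{u+}$ and $T_{u-}$. Translate $b_u$ to the origin. We may assume that $j$ is even, since the odd case is the reflection through the origin. The three long edges then extend downward from $0$, $a_{u+}$ and $a_{u-}$.

If $i<n$, the short edges form the horizontal polygonal line with successive vertices

$$a_{u-}=-\eta e_i-\delta e_\mu,\qquad-\eta e_i,\qquad0,\qquad\eta e_i,\qquad a_{u+}=\eta e_i+\delta e_\mu.$$

If $i=n$, use coordinates along $(e_\mu,e_n)$. The stem joins $(0,0)$ to $(-\eta,0)$, and the arms join that point to $(-\eta,\pm\eta)$. The upper link ends at $a_{u+}=(\delta-\eta,\eta)$. The lower link ends at $a_{u-}=(-\delta-\eta,-\eta)$.

Since $\delta\ge2\eta$, in both configurations any two nonadjacent edges are separated by at least $\eta$ in one coordinate. □
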